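# Constrained General Regression in Pseudo-Sobolev Spaces: Exact Rates under the Trade-Time Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hlávka and Pešta (2006) estimate the state price density (SPD) by constrained general least squares, with a covariance that depends on the strike and the time of each trade. We find the exact rates of this estimator for the continuous-strike version of their covariance, with or without additional uncorrelated noise. If the strikes are i.i.d. with a density bounded above and below and the trade times do not cluster, one count of late trades determines the order of the maximal risk, both in the Mahalanobis norm and for the SPD. For Gaussian errors no estimator has a better order. For $n$ equally spaced or Poisson trades, no additional noise, and prices in a Sobolev ball of rank $m\ge3$, the two squared-error rates are $n^{-(2m-2)/(2m-1)}$ and $n^{-(2m-4)/(2m-1)}$. The first is slower than the rate stated in the original paper. The second is faster than the optimal rate for i.i.d. errors.

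*Keywords and Phrases:* general least squares, Sobolev spaces, shape constraints, covariance structure, minimax rate, state price density

*JEL classification:* C13, C14, G13

---

Up to a known discount factor, a European Call and a European Put with strike $x$ cost

$$f(x)=\int (y-x)_+\,p(y)\,dy,\qquad g(x)=\int (x-y)_+\,p(y)\,dy, \tag{1}$$

where $p$ is the state price density. Thus $p=f''=g''$ (Breeden and Litzenberger, 1978). Yatchew and Härdle (2006) estimate $p$ by constrained least squares in a Sobolev ball. Härdle and Hlávka (2009) let $p$ perform a random walk during the day, so that the target is its closing value. Hlávka and Pešta (2006), cited below as HP, combine the two ideas.

The main statistical result of HP is their Theorem 2.8. For functions of $q$ variables and rank $m$, it states the rate $n^{-2m/(2m+q)}$ for the normalized squared Mahalanobis error, whatever the covariance matrix $\Sigma$. Their Theorem 3.1 deduces consistency of derivatives, without a rate, when the eigenvalues of $\Sigma$ are bounded. For regularly spaced trades the random-walk covariance has an eigenvalue of order $n$, so that theorem does not cover it.

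We replace these statements by matching upper and lower bounds for the random-walk covariance (Theorem 3.1). Take i.i.d. strikes, non-clustered trade times and no additional noise. Then the SPD can be recovered up to frequency $K$, where $K$ is the largest integer such that $K^2$ trades occur within time $K^{3-2m}$ of the close. The estimator of HP attains this resolution with no logarithmic loss. It needs only the norm bound and $\Sigma$, and it may carry any closed convex constraints that the true function satisfies. For equally spaced trades and Gaussian errors, the maximal Mahalanobis risk of every estimator is of larger order than $n^{-2m/(2m+1)}$.

Earlier work treats other kinds of dependence. Hall and Hart (1990) consider stationary errors on a grid. Yang (2001) finds minimax rates when the errors are independent of a random design, and Kulik and Raimondo (2009) allow a design-dependent scale. Krivobokova et al. (2018) study splines with a working correlation matrix whose eigenvalues stay away from zero and infinity. Cai and Yuan (2011) treat independent random curves observed with noise. Pathak et al. (2023) express the minimax risk over an ellipsoid through expected resolvents of a random operator, which must then be evaluated in each model. In our model one random curve evolves in time and is seen at a single point per trade, possibly without noise. To our knowledge its minimax rates were not known.

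Section 1 collects facts about the function spaces. Section 2 gives a risk bound for any $\Sigma$ and an inequality for random resolvents. The main theorem is in Section 3, and Section 4 applies it to Calls and Puts. Appendix A lists the results we quote, and Appendix B contains all proofs.

## 1 Pseudo-Sobolev Spaces

As in HP, $\mathcal H^m$ is the Hilbert space of functions on $[0,1]^q$ with the norm

$$\|f\|_{Sob,m}^2=\sum_{|\alpha|_\infty\le m}\int (D^\alpha f)^2 .$$

Fix a probability measure $\mu$ on the cube whose density is bounded away from zero and infinity. A *random design* consists of i.i.d. points with law $\mu$. For a fixed design, $\mu$ may be taken uniform. Put

$$N(k)=k\log^{q-1}(ek),\qquad k\ge1 .$$

**Lemma 1.1 (Frequency Basis).** *There are an orthonormal basis $(e_j)$ of $L_2(\mu)$ and frequencies $1\le\omega_1\le\omega_2\le\dots$ such that, for $h=\sum h_je_j$ and $s=0,\dots,m$,*

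$$\|h\|_{Sob,s}^2\asymp\|h\|_{(s)}^2:=\sum_j\omega_j^{2s}h_j^2 .$$

*Moreover,*

$$\sup_x\sum_{\omega_j\le k}e_j(x)^2\le CN(k)\quad(k\ge1),\qquad \#\{j:\omega_j\le k\}\ge cN(k)\quad(k\ge C). \tag{2}$$

Summation over dyadic shells gives, for $b>1$,

$$\sup_x\sum_{\omega_j\ge k}\omega_j^{-b}e_j(x)^2\le C_b\,N(k)k^{-b}. \tag{3}$$

## 2 General Least Squares

**Definition 2.1 (Model and Estimator).** We observe $Y_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$. Given the design, the errors have mean zero and a known positive definite covariance matrix $\Sigma$. The function $f$ belongs to a closed convex set $\mathscr F\subset\{h:\|h\|_{Sob,m}^2\le L\}$. Write $\|y\|_\Sigma^2=y^\top\Sigma^{-1}y$, and identify a function with its vector of values when this norm is applied to it. For $\chi\ge0$, let $\hat f$ be a measurable solution of

$$\min_{h\in\mathscr F}\ \frac1n\|Y-h\|_\Sigma^2+\chi\|h\|_{Sob,m}^2 . \tag{4}$$

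A solution exists because $\mathscr F$ is weakly compact. The first bound follows from a standard projection argument.

**Theorem 2.1 (Risk for an Arbitrary Covariance).** *For every fixed design, $k\ge1$ and $0\le n\chi\le N(k)$,*

$$\mathsf E\|\hat f-f\|_\Sigma^2\le C\Big\{N(k)+\Big(\sum_{\omega_j>k}\omega_j^{-2m}\|e_j\|_\Sigma^2\Big)^{1/2}\Big\}. \tag{5}$$

*This remains true if only $\operatorname{Cov}\varepsilon\preceq\Sigma$.*

*Remark 2.1.* If $\Sigma\succeq cI$, take $N(k)k^{2m}=n$ and use (3). The normalized risk is then $O\{(n^{-1}\log^{q-1}n)^{2m/(2m+1)}\}$ for every design. This is the tensor-product rate familiar from Lin (2000), and for $q>1$ it is faster than the rate of HP.

The next lemma lets us avoid logarithmic losses. It involves no dimension, and it does not require $A$ to be close to its mean in operator norm.

**Lemma 2.2 (Comparison of Resolvents).** *Let $X_1,\dots,X_n$ be independent and let $g_i=g_i(X_i)$ be vectors in a Euclidean space. Put $A=\sum g_ig_i^\top$ and $B=\mathsf EA$. Suppose that, almost surely,*

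$$g_i^\top(B+zI)^{-1}g_i\le z^{-1/2}\qquad\text{for all } z\ge1 \text{ and all } i .$$

*Then every square integrable vector $\xi=\sum_i\zeta_i(X_i)$ satisfies*

$$\mathsf E\,\xi^\top(A+I)^{-1}\xi\le C_0\,\mathsf E\,\xi^\top(B+I)^{-1}\xi$$

*with an absolute constant $C_0\ge1$.*

The proof corrects residuals on a sequence of scales, as in the multilevel method of Krieg (2019). That method draws new points at each scale, whereas ours reuses one sample. The resulting dependence is controlled by splitting a random matrix into parts that raise, lower or preserve degree. This is a familiar Fock-space device; see Bandeira et al. (2026).

## 3 Covariance Structure

We number the trades backwards from the close.

**Definition 3.1 (Trade-Time Covariance).** Let $0=u_0\le u_1\le\dots\le u_n$ be the non-random times remaining to the close, and put $\Delta_i=u_i-u_{i-1}$. Let $a$ be an integer with $2\le a<m$, and let $R$ be the reproducing kernel of $\mathcal H^a$ for some equivalent Hilbert norm. For $0\le\tau\le1$, set

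$$\Sigma_{il}=\min(u_i,u_l)\,R(x_i,x_l)+\tau^2\,\mathbf 1\{i=l\}. \tag{6}$$

We assume that $\tau>0$ or that all $\Delta_i>0$, which makes $\Sigma$ invertible.

The case $u_i\equiv0$ is the constant-SPD model of HP, Section 4.1. The case $\tau=0$, $a=2$ corresponds to their Section 4.2, as explained in Section 4 below.

**Definition 3.2 (Resolution).** Put

$$t_k=\frac{k^{2a-2m}}{N(k)},\qquad \nu_k=k^a+\tau^2N(k)k^{2m}. \tag{7}$$

The resolution is the largest integer $K\ge1$ such that

$$\#\{i\ge1:u_i\le t_K\}\ge\nu_K . \tag{8}$$

We also write $\Sigma^+=\Sigma+t_KK^{-a}I$.

**Definition 3.3 (Non-Clustering).** Condition (S) holds if $\tau^2\ge t_KK^{-a}$, or if

$$u_n\ge1\qquad\text{and}\qquad\sum_{l\le i}\Delta_l^{-1}\le M\,i^2/u_i<\infty\quad\text{for all } i .$$

The second alternative says that the harmonic and arithmetic means of the first $i$ gaps are comparable.

The constants $c,C,K_0$ may depend on $m,q,a,L,R,M$ and the bounds on the density of $\mu$. In lower bounds they may also depend on the radius of a ball contained in $\mathscr F$. They do not otherwise depend on $n$, $\tau$, the trade times or the design.

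**Theorem 3.1 (Exact Rates).** *Assume (6) and (S), and let the resolution satisfy $K\ge K_0$. Let $0\le n\chi\le N(K)$ and $s\in\{a,\dots,m-1\}$. For the lower bounds, assume also that the errors are Gaussian given the design and that $\mathscr F$ has an interior point in $\mathcal H^m$. Infima are over all estimators.*

*i) For every fixed design,*

$$\sup_{f\in\mathscr F}\mathsf E\,\frac1n\|\hat f-f\|_\Sigma^2\le C\frac{N(K)}n,\qquad \inf_{\tilde f}\sup_{f\in\mathscr F}\mathsf E\|\tilde f-f\|_{Sob,s}^2\ge cK^{-2(m-s)}. \tag{9}$$

*ii) For the random design, (9) holds and both bounds are sharp:*

$$\inf_{\tilde f}\sup_{f\in\mathscr F}\mathsf E\,\frac1n\|\tilde f-f\|_\Sigma^2\ge c\frac{N(K)}n,\qquad \sup_{f\in\mathscr F}\mathsf E\|\hat f-f\|_{Sob,s}^2\le CK^{-2(m-s)}. \tag{10}$$

*iii) Without (S), the upper bounds in i) and ii) remain true if $\Sigma^+$ replaces $\Sigma$ in (4) and in the Mahalanobis loss.*

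The main step is the following inequality. It holds for all functions at once, which is why the form of the constraints does not matter.

**Theorem 3.2 (Sampling Inequality).** *Assume (6) and the random design. Let $K\ge K_0$ be any integer satisfying (8). With probability at least $1-K^{-2m}$,*

$$\|h\|_{(a)}^2\le C\big\{t_K\|h\|_{\Sigma^+}^2+K^{2a-2m}\|h\|_{(m)}^2\big\}\qquad\text{for all } h\in\mathcal H^m. \tag{11}$$

Since $\Sigma\preceq\Sigma^+$, inequality (11) also holds with $\Sigma$.

## 4 Application to Option Prices

**Definition 4.1 (Call and Put Model).** A design point is a strike in $[0,1]$ together with a type, Call or Put. For each type, $\mu$ has a density bounded away from zero and infinity. The space $\mathcal H^s$ now consists of the pairs $(f,g)$ in $\mathcal H^s[0,1]^2$ whose difference is affine. For $m\ge3$, the set $\mathscr F$ is given by the norm bound and the constraints of HP, imposed on the whole interval:

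$$-1\le f'\le0,\qquad 0\le g'\le1,\qquad f''=g''\ge0 .$$

We take $L$ large enough for $\mathscr F$ to have an interior point. The covariance is (6) with

$$R(x,x')=\sigma^2\int_{-1}^{2}\alpha_x(y)\,\alpha_{x'}(y)\,dy,$$

where $\alpha_x$ is the payoff of option $x$ in (1) and $\sigma>0$ is fixed.

For $\tau=0$ this is the covariance (64)–(66) of HP, with the sum over their grid replaced by an integral. The range of integration is wider than the range of the rescaled strikes because traded strikes do not cover the support of the SPD.

**Theorem 4.1 (Rates for the SPD).** *Theorems 3.1 and 3.2 hold in the Call and Put model with $a=2$ and $N(k)=k$. For $s=2$, the loss may be replaced by the integrated squared error of the SPD on $[0,1]$.*

*Suppose further that the design is random, the errors are Gaussian, and $\tau=\chi=0$. Let $u_i=i/n$, or let the times form a Poisson process of intensity $n$ on $[1/n,1]$, independent of the strikes and types. Then, as $n\to\infty$,*

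$$\inf_{\tilde p}\sup_{\mathscr F}\mathsf E\int_0^1(\tilde p-p)^2\asymp n^{-\frac{2m-4}{2m-1}},\qquad \inf_{\tilde f}\sup_{\mathscr F}\mathsf E\,\frac1n\|\tilde f-f\|_\Sigma^2\asymp n^{-\frac{2m-2}{2m-1}},$$

*where $f$ in the second formula stands for the pair of price functions. The estimator (4) attains both rates.*

*Remark 4.1.* Condition (S) holds in each row of the table below. For the random design and Gaussian errors, the minimax SPD risk is of order $K^{4-2m}$ and the minimax Mahalanobis risk is of order $K/n$.

| Trade times | Noise | Order of $K$ |
|---|---|---|
| $u_i=0$ | $\tau=1$ | $n^{1/(2m+1)}$ |
| $u_i=i/n$ | $0\le\tau^2\le1/n$ | $n^{1/(2m-1)}$ |
| $u_i=i/n$ | $1/n\le\tau^2\le1$ | $(n/\tau^2)^{1/(4m-2)}$ |
| $u_i=(i/n)^\beta$, fixed $0<\beta<2$ | $\tau=0$ | $n^{\beta/(2m-3+2\beta)}$ |

The first row gives the rate stated by HP.

## 5 Conclusion

Under the trade-time covariance, with random strikes, non-clustered times and Gaussian errors, constrained general least squares is minimax in order for both the Mahalanobis loss and the SPD. Its resolution is read off from the trade times through (8). After a small diagonal correction, the upper bounds hold for all trade times. We have not determined the minimax rate for arbitrarily clustered times, or in the Sobolev norms of rank below $a$.

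## A Used Theorems

**Theorem A.1 (Sobolev Spaces on an Interval;** see Triebel, 1978**).** *On $[0,1]$, the eigenvalues of the form $\|\cdot\|_{Sob,m}^2$ relative to $L_2$ are of order $j^{2m}$. For $s=0,\dots,m$, the interpolation space $[L_2,\mathcal H^m]_{s/m}$ equals $\mathcal H^s$. Also $\|h\|_\infty^2\le C\|h\|_{L_2}^{2-1/m}\|h\|_{Sob,m}^{1/m}$.*

**Theorem A.2 (Lower Tail).** *Let $S_l$ be independent bounded positive semidefinite $D\times D$ matrices with $\sum\mathsf ES_l^2\preceq vI$. For $x>0$, we have $\sum S_l\succeq\sum\mathsf ES_l-xI$ with probability at least $1-De^{-x^2/2v}$.*

This follows from the bound $\mathsf P\{\lambda_{\max}(\sum Y_l)\ge x\}\le e^{-\theta x}\operatorname{tr}\exp\sum\log\mathsf Ee^{\theta Y_l}$ for independent symmetric matrices (Tropp, 2012, Theorem 3.6). Apply it to the matrices $-S_l$ and the constant matrix $\sum\mathsf ES_l$. Then use $\log\mathsf Ee^{-\theta S}\preceq-\theta\mathsf ES+\theta^2\mathsf ES^2/2$ with $\theta=x/v$.

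**Theorem A.3 (Van Trees Inequality;** see Gill and Levit, 1995**).** *Let $Y\mid\theta\sim\mathcal N(y_0+\Phi\theta,\Sigma)$, where the $\theta_j$ are independent with density $b^{-1}\cos^2(\pi\theta/2b)$ on $[-b,b]$. Every square integrable estimator satisfies*

$$\mathsf E(\tilde\theta-\theta)(\tilde\theta-\theta)^\top\succeq(\Phi^\top\Sigma^{-1}\Phi+\pi^2b^{-2}I)^{-1}.$$

**Theorem A.4 (Hardy–Littlewood Inequality).** *For a finite sequence $b_l\ge0$ and $\lambda>0$, the integer intervals on which its average exceeds $\lambda$ cover at most $2\lambda^{-1}\sum b_l$ indices.*

## B Proofs

**Proof of Lemma 1.1.** Diagonalize $\|\cdot\|_{Sob,m}^2$ in $L_2(\mu)$, and let $\omega_j^{2m}$ be the larger of $1$ and the $j$-th eigenvalue. For uniform $\mu$ and $q=1$, all claims follow from Theorem A.1. In particular, its last inequality, applied on the span of $\{e_j:\omega_j\le k\}$, gives the first part of (2).

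For uniform $\mu$ and $q>1$, each $\mathcal H^s$ is the tensor power of the univariate space. The basis functions and frequencies are therefore products, and the norm equivalence tensorizes. The set $\{\omega_{j_1}\cdots\omega_{j_q}\le k\}$ is covered by the $O(\log^{q-1}(ek))$ boxes $\{\omega_{j_r}\le2^{l_r}\text{ for all } r\}$ with $l_r\in\mathbb N_0$ and $\sum l_r=\lceil\log_2k\rceil+q$. Each box contributes at most $Ck$ to the sum in (2). The lower count is the usual count of integer points with $j_1\cdots j_q\le ck$. By (2), (3) and the Cauchy–Schwarz inequality,

$$\|h\|_\infty^2\le CN(k)\big\{\|h\|_{L_2}^2+k^{-2m}\|h\|_{Sob,m}^2\big\}. \tag{12}$$

A general $\mu$ gives an equivalent $L_2$ norm. This preserves the interpolation spaces, the order of the eigenvalues (by the min–max principle), and (12). Applying (12) on the span of $\{e_j:\omega_j\le k\}$ gives the first part of (2). □

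**Proof of Theorem 2.1.** Put $h=\hat f-f$. The first-order condition at $\hat f$ in the direction of $f$ gives

$$\|h\|_\Sigma^2\le\langle\varepsilon,h\rangle_\Sigma-n\chi\langle\hat f,h\rangle_{Sob,m}\le\langle\varepsilon,h\rangle_\Sigma+2LN(k).$$

Let $\Pi$ be the $\langle\cdot,\cdot\rangle_\Sigma$-orthogonal projection of $\mathbb R^n$ onto the span of the $e_j$ with $\omega_j\le k$. Then

$$\langle\varepsilon,h\rangle_\Sigma\le\tfrac12\|\Pi\varepsilon\|_\Sigma^2+\tfrac12\|h\|_\Sigma^2+\|h\|_{(m)}\Big(\sum_{\omega_j>k}\omega_j^{-2m}\langle\varepsilon,(I-\Pi)e_j\rangle_\Sigma^2\Big)^{1/2}.$$

Here $\|h\|_{(m)}\le C$. Also $\mathsf E\langle\varepsilon,y\rangle_\Sigma^2\le\|y\|_\Sigma^2$ for every $y$, so $\mathsf E\|\Pi\varepsilon\|_\Sigma^2\le\operatorname{rank}\Pi\le CN(k)$. Jensen's inequality gives (5). □

**Proof of Lemma 2.2.** For a random vector write $\|v\|^2=\mathsf E|v|^2$. Let $\mathsf E_i$ integrate out $X_i$, and put $\mathsf D_i=I-\mathsf E_i$. Say that $v$ has degree at most $d$ if it is a sum of square integrable terms, each depending on at most $d$ variables. The Hoeffding decomposition (Efron and Stein, 1981) then gives $\sum_i\|\mathsf D_iv\|^2\le d\|v\|^2$.

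*i) One scale.* Fix $l\ge0$ and put

$$P_l=(B+4^lI)^{-1},\qquad Z_i=P_l^{1/2}(g_ig_i^\top-\mathsf Eg_ig_i^\top)P_l^{1/2}.$$

By assumption, $Z_i$ has operator norm at most $2^{-l}$ and $\sum\mathsf EZ_i^2\preceq2^{-l}I$. Independence and Jensen's inequality give $\sum_i\|Z_i\mathsf E_iv\|^2\le2^{-l}\|v\|^2$. Since $\mathsf EZ_i=0$,

$$\mathsf E\langle w,Z_iv\rangle=\mathsf E\langle\mathsf D_iw,Z_i\mathsf E_iv\rangle+\mathsf E\langle Z_i\mathsf E_iw,\mathsf D_iv\rangle+\mathsf E\langle\mathsf D_iw,Z_i\mathsf D_iv\rangle .$$

For $v,w$ of degree at most $d$, the Cauchy–Schwarz inequality therefore yields

$$\Big|\mathsf E\Big\langle w,\sum_iZ_iv\Big\rangle\Big|\le3d\,2^{-l/2}\|v\|\,\|w\|. \tag{13}$$

*ii) Summation over scales.* Define $\xi_0=\xi$, $\xi_{l+1}=(B-A)P_l\xi_l$ and $r_l=\|P_l^{1/2}\xi_l\|$. The vector $\xi_l$ has degree at most $l+1$. By (13),

$$r_{l+1}\le\|P_l^{1/2}\xi_{l+1}\|\le3(l+2)2^{-l/2}r_l,\qquad\text{so}\qquad r_l\le3^l(l+1)!\,2^{-l(l-1)/4}r_0 .$$

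Put $\|v\|_*^2=\mathsf E\,v^\top(A+I)^{-1}v$. We have $\xi_l-\xi_{l+1}=(A+4^lI)P_l\xi_l$ and $(A+I)^{-1}\preceq4^l(A+4^lI)^{-1}$. Hence

$$\|\xi_l-\xi_{l+1}\|_*^2\le4^l\,\mathsf E\langle P_l\xi_l,\xi_l-\xi_{l+1}\rangle\le4^l(3l+7)r_l^2 .$$

Also $\|\xi_l\|_*^2\le(\lambda_{\max}(B)+4^l)r_l^2\to0$. Thus $\|\xi\|_*\le\sum_l2^l(3l+7)^{1/2}r_l$, which is at most an absolute constant times $r_0$. □

The next two proofs use the identity $y^\top(GG^*)^{-1}y=\min\{\|\theta\|^2:G\theta=y\}$. For the covariance (6) it gives

$$\|y\|_\Sigma^2\asymp\min\Big\{\sum_i\frac{\|U_i-U_{i-1}\|_{(a)}^2}{\Delta_i}+\sum_i\frac{\{y_i-U_i(x_i)\}^2}{\tau^2}:\ U_0=0,\ U_i\in\mathcal H^a\Big\}. \tag{14}$$

A zero denominator forces its numerator to vanish, and the term then counts as zero. The constants in (14) come only from the equivalence of the norms on $\mathcal H^a$.

**Proof of Theorem 3.2.** Write $t=t_K$ and $\nu=\lceil\nu_K\rceil$. Then $K^a\le\nu\le K^C$ and $u_\nu\le t$. Only the trades $1,\dots,\nu$ are used, and "interval" means an integer interval in this range.

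*i) Weights.* Put

$$\Delta_i'=\Delta_i+\frac t\nu,\qquad \Delta_i^*=\max_{J\ni i}\frac1{|J|}\sum_{l\in J}\Delta_l',\qquad d_i=\frac{\nu^2}{K^{2a}}\,\Delta_i^*,$$

where $J$ runs over intervals. Then $\sum\Delta_i'\le2t$, $d_i\ge\Delta_i^*$, and $d_i\ge\nu tK^{-2a}\ge\tau^2+tK^{-a}$. We claim that

$$\sum_{l\in J}\frac1{d_l}\ge\frac{|J|}{24\,d_i}\quad(i\in J),\qquad \sum_{l=1}^\nu\frac1{d_l}\ge\frac{K^{2a}}{16\,t}. \tag{15}$$

We use the classical argument of Coifman and Rochberg (1980). An interval that meets $J$ and has length at least $|J|$ has average at most $2\Delta_i^*$, because its union with $J$ contains $i$. Shorter intervals meeting $J$ lie in the triple of $J$, whose mass is at most $3|J|\Delta_i^*$. By Theorem A.4, at least half of the $l\in J$ satisfy $\Delta_l^*\le12\Delta_i^*$. By the same theorem, at least half of all indices satisfy $\Delta_l^*\le8t/\nu$. This proves (15).

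*ii) Quadratic forms.* For a sequence of functions $V=(V_0,\dots,V_\nu)$, define

$$\mathcal A(V)=\sum_{i\ge1}\frac{V_i(x_i)^2}{d_i},\qquad \mathcal B(V)=\sum_{i\ge1}\frac{\|V_i\|_{(0)}^2}{d_i},\qquad \mathcal E(V)=\sum_{i\ge1}\frac{\|V_i-V_{i-1}\|_{(a)}^2}{\Delta_i'},$$

and

$$\mathcal N(V)=\mathcal E(V)+t^{-1}\sum_{\omega_j>K}\omega_j^{2a}(V_0)_j^2 .$$

Note that $\mathcal B=\mathsf E\mathcal A$, and that $\mathcal B,\mathcal E,\mathcal N$ split into sums over the basis functions. A subscript $J$ restricts $\mathcal A$ and $\mathcal B$ to $i\in J$, and $\mathcal E$ to increments with both ends in $J$.

Given $h$, take the minimizer $U$ in (14) for $\Sigma^+$ and put $V_i=h-U_i$. Then $V_0=h$ and

$$(\mathcal A+\mathcal N)(V)\le C\big\{\|h\|_{\Sigma^+}^2+t^{-1}K^{2a-2m}\|h\|_{(m)}^2\big\}. \tag{16}$$

*iii) One frequency.* Consider a sequence $V_i=v_ie_j$, and write $\omega=\omega_j$. For $i,l\in J'\subset J$,

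$$v_i^2\le2v_l^2+2|J'|\Delta_i^*\omega^{-2a}\mathcal E_J .$$

Average over $l\in J'$ with weights $1/d_l$ and use (15). Choosing $|J'|=\min(\lceil z^{1/2}\omega^a\rceil,|J|)$, we obtain for $z\ge1$ and $i\in J$

$$v_i^2/d_i\le C\big\{z^{-1/2}\omega^{-a}(\mathcal B_J+z\mathcal E_J)+|J|^{-1}\mathcal B_J\big\}. \tag{17}$$

Moreover,

$$(v_i-v_0)^2\le2t\omega^{-2a}\mathcal E . \tag{18}$$

If $\omega>K$, this gives $v_i^2\le4t\omega^{-2a}\mathcal N$, and hence

$$v_i^2/d_i\le4\omega^{-a}\mathcal N. \tag{19}$$

These bounds combine as follows. If a form $Q$ splits over the basis and $v_i^2/d_i\le c_jQ$ for each $j$, the Cauchy–Schwarz inequality gives $V_i(x)^2/d_i\le Q(V)\sum_jc_je_j(x)^2$.

In particular, by (19) and (3), the part of $V$ with frequencies above $\nu^2$ satisfies $\mathcal A\le C\nu N(\nu^2)\nu^{-2a}\mathcal N\le C\mathcal N$. Deleting this part preserves (16), up to a constant, and leaves the coefficients of $V_0$ with $\omega_j\le K$ unchanged. From now on all frequencies are at most $\nu^2$, so the space of sequences has dimension at most $K^C$.

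*iv) A crude bound.* Put $\Lambda=K^{1/10}$. Use (17) on the whole range with $z=\Lambda$ for $\omega\le K$, and (19) for $\omega>K$. This gives

$$V_i(x)^2/d_i\le C\{\Lambda^{-1/2}+N(K)K^{-a}\}(\mathcal B+\Lambda\mathcal N)(V)\le C\Lambda^{-1/2}(\mathcal B+\Lambda\mathcal N)(V).$$

Apply Theorem A.2 to the summands of $\mathcal A$, in the inner product $\mathcal B+\Lambda\mathcal N$, with $v=C\Lambda^{-1/2}$ and $x=1/2$. Except with probability $K^C\exp(-cK^{1/20})$,

$$\mathcal B\le2\mathcal A+\Lambda\mathcal N . \tag{20}$$

It remains to remove the factor $\Lambda$ at high frequencies.

*v) Elimination of low frequencies.* Put $k=K^{1/2}$, and write $V=V^-+V^+$ for the parts with $\omega_j\le k$ and $\omega_j>k$. Split the range into blocks $J$ with $\Lambda N(k)\le|J|\le4\Lambda N(k)$, which is possible for large $K$. On low-frequency sequences $W=(W_i)_{i\in J}$ use the Euclidean norm

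$$|W|^2=\Gamma\,(\mathcal E_J+\Lambda^{-1}\mathcal B_J)(W),$$

with a constant $\Gamma\ge1$ chosen below. Define the quadratic form

$$S_J(V^+)=\min_W\big\{\mathcal A_J(V^++W)+|W|^2\big\}.$$

Let $g_i$ represent the functional $W\mapsto W_i(x_i)/\sqrt{d_i}$. Put $A=\sum_{i\in J}g_ig_i^\top$ and $B=\mathsf EA$. Apply (17) with $\Gamma z$ in place of $z$, and bound its last term using $\mathcal B_J\le\Lambda|W|^2/\Gamma$. For $z\ge1$ we get

$$g_i^\top(B+zI)^{-1}g_i\le C\Big\{(\Gamma z)^{-1/2}+\frac{\Lambda N(k)}{|J|\,\Gamma z}\Big\}\le\frac{z^{-1/2}}{2C_0},$$

once $\Gamma$ is a sufficiently large constant.

Fix a non-random $V^+$, and put $y_i=V_i^+(x_i)/\sqrt{d_i}$ and $\xi=\sum_{i\in J}y_ig_i$. Then

$$S_J(V^+)=\sum_{i\in J}y_i^2-\xi^\top(A+I)^{-1}\xi .$$

High and low frequencies are orthogonal in $L_2(\mu)$, so $\mathsf Ey_ig_i=0$. Consequently $\mathsf E\,\xi^\top(B+I)^{-1}\xi\le(2C_0)^{-1}\sum\mathsf Ey_i^2$. Lemma 2.2 now gives

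$$\mathsf ES_J(V^+)\ge\tfrac12\mathcal B_J(V^+). \tag{21}$$

*vi) Summation over blocks.* Give the high-frequency sequences the inner product $\mathcal B+\mathcal N$, and regard forms as matrices. The matrices $S_J$ are independent. Taking $W=0$ shows that

$$0\preceq S_J\preceq\mathcal A_J=\sum_{i\in J}\gamma_i\gamma_i^\top,$$

where $\gamma_i$ represents $V^+\mapsto V_i^+(x_i)/\sqrt{d_i}$.

By (17) on the whole range with $z=1$, and by (19), every frequency satisfies $v_i^2/d_i\le C\omega^{-a}(\mathcal B+\mathcal N)$. Therefore

$$|\gamma_i|^2\le\eta:=CN(k)k^{-a},\qquad \mathsf E\gamma_i\gamma_i^\top\preceq Ck^{-a}I .$$

Since $a\ge2$, the operator norm of $\mathcal A_J$ satisfies

$$\mathsf E\|\mathcal A_J\|^2\le\sum_{i,l\in J}\mathsf E\langle\gamma_i,\gamma_l\rangle^2\le|J|\eta^2+C|J|^2\eta k^{-a}\le C\Lambda^2N(k)^3k^{-2a}\le CK^{-1/5}.$$

Furthermore,

$$S_J^2\preceq\|\mathcal A_J\|\,\mathcal A_J\preceq\sum_{i\in J}\big(\eta+\|\mathcal A_{J\setminus\{i\}}\|\big)\gamma_i\gamma_i^\top .$$

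The factor in parentheses is independent of $\gamma_i$, and $\sum_{i=1}^\nu\mathsf E\gamma_i\gamma_i^\top\preceq I$. Hence $\sum_J\mathsf ES_J^2\preceq CK^{-1/10}I$. By (21) and Theorem A.2 with $x=1/4$, except with probability $K^C\exp(-cK^{1/10})$,

$$\mathcal B(V^+)\le4\sum_JS_J(V^+)+\mathcal N(V^+)\qquad\text{for all } V^+ .$$

Take $W=V^-$ in each block, and bound $\Lambda^{-1}\mathcal B(V^-)$ by (20). This yields

$$\mathcal B(V^+)+\Lambda^{-1}\mathcal B(V^-)\le C(\mathcal A+\mathcal N)(V)\qquad\text{for all } V. \tag{22}$$

The total exceptional probability is at most $K^{-2m}$ for $K\ge K_0$.

*vii) Return to the closing time.* By (18), $v_0^2\le2v_i^2+4t\omega^{-2a}\mathcal E$. Averaging with weights $1/d_i$ and using (15) gives

$$\omega^{2a}v_0^2\le Ct\{(\omega/K)^{2a}\mathcal B+\mathcal E\}.$$

For $\omega\le k$ we have $(\omega/K)^{2a}\le\Lambda^{-1}$. Summing over $\omega_j\le K$ and using (22), we find

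$$\sum_{\omega_j\le K}\omega_j^{2a}h_j^2\le Ct\,(\mathcal A+\mathcal N)(V).$$

The remaining frequencies contribute at most $K^{2a-2m}\|h\|_{(m)}^2$. Together with (16), this proves (11). □

**Proof of Theorem 3.1.** Write $t=t_K$ and $N=N(K)$, so that $K^{2a}/t=NK^{2m}$.

*i) Information bound.* We show that, for every design,

$$\sum_{\omega_j\le k}\|e_j\|_\Sigma^2\le CN(k)k^{2a}/t\qquad(k\ge K). \tag{23}$$

Put $t'=t_{K+1}\asymp t$, $\phi(u)=\min(u/t',1)$ and $i_0=\#\{i\ge1:u_i\le t'\}$. By the maximality of $K$, we have $i_0<\nu_{K+1}\le C\nu_K$. In view of (2), it suffices to find weights $w_i\ge0$ such that, for all $h\in\mathcal H^a$,

$$\|h\|_\Sigma^2\le C\Big\{\frac{\|h\|_{(a)}^2}t+\sum_{i\le i_0}w_ih(x_i)^2\Big\},\qquad \sum_{i\le i_0}w_i\le C\frac{K^{2a}}t .$$

For $\Sigma^+$, take $U_i=\phi(u_i)h$ in (14). The first sum there is at most $\|h\|_{(a)}^2/t'$. The weights are $w_i=(\tau^2+tK^{-a})^{-1}=K^{2a}/(t\nu_K)$, and their sum is as required. Thus (23) always holds for $\Sigma^+$. It also holds for $\Sigma$ when $\tau^2\ge tK^{-a}$, because then $\Sigma^+\preceq2\Sigma$.

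Otherwise $i_0\le CK^a$ and the second alternative of (S) holds. In particular $i_0<n$. For $i\ge1$, add to $\phi(u_i)h$ the constant function $\{1-\phi(u_i)\}h(x_i)$. The second sum in (14) then vanishes, and we may take $w_i=\Delta_i^{-1}+\Delta_{i+1}^{-1}$. These weights sum to at most $2M(i_0+1)^2/u_{i_0+1}\le CK^{2a}/t$. This proves (23).

*ii) Upper bounds.* Since $m\ge a+1$, dyadic summation of (23) gives

$$\sum_{\omega_j>K}\omega_j^{-2m}\|e_j\|_\Sigma^2\le CNK^{2a-2m}/t=CN^2 .$$

By Theorem 2.1, $h=\hat f-f$ satisfies $\mathsf E\|h\|_\Sigma^2\le CN$.

For the random design, use (11) where it holds and the bound $\|h\|_{(m)}\le C$ elsewhere. This gives $\mathsf E\|h\|_{(a)}^2\le CK^{2a-2m}$. The upper bound in (10) follows from

$$\|h\|_{(s)}^2\le K^{2s-2a}\|h\|_{(a)}^2+K^{2s-2m}\|h\|_{(m)}^2 .$$

The same argument applies to $\Sigma^+$, which dominates the error covariance. This proves part iii) of the theorem.

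*iii) Lower bounds.* By (2), there is a constant $C_1$ such that each shell $k<\omega_j\le C_1k$ with $k\ge1$ contains at least $N(k)$ frequencies. Let

$$\mathcal I=\{j:\delta K<\omega_j\le C_1\delta K\},$$

where $\delta\le1/C_1$ is a small constant. Then $|\mathcal I|\asymp N$ for $K\ge K_0$.

Let $f_0$ be an interior point of $\mathscr F$, and put $f=f_0+\sum_{j\in\mathcal I}\theta_je_j$. Give $\theta$ the prior of Theorem A.3 with $b^2=c/(NK^{2m})$. For small $c$ all these functions lie in $\mathscr F$. The prior does not depend on the design, so the bounds below can be averaged over a random design.

Put $\kappa=\pi^2/b^2\asymp K^{2a}/t$ and $F=(\langle e_j,e_l\rangle_\Sigma)_{j,l\in\mathcal I}$. By (23), $\operatorname{tr}F\le CN\kappa$. Theorem A.3 gives

$$\mathsf E|\tilde\theta-\theta|^2\ge\operatorname{tr}(F+\kappa I)^{-1}\ge\frac{|\mathcal I|^2}{\operatorname{tr}(F+\kappa I)}\ge cK^{-2m}. \tag{24}$$

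Apply this to the coefficients of $\tilde f-f_0$. Since $\omega_j>\delta K$ on $\mathcal I$, the lower bound in (9) follows.

Now take a design for which (11) holds. If $\delta$ is small enough, then on the span of $\{e_j:j\in\mathcal I\}$ the last term of (11) can be absorbed into the left side. Hence $F\succeq c\kappa I$. Project $\tilde f-f_0$ onto this span in the inner product $\langle\cdot,\cdot\rangle_\Sigma$, and apply Theorem A.3 to its coefficients. Given the design, the Bayes risk satisfies

$$\mathsf E\|\tilde f-f\|_\Sigma^2\ge\operatorname{tr}F(F+\kappa I)^{-1}\ge cN .$$

Such designs have probability at least $1/2$, which proves the lower bound in (10). □

**Proof of Theorem 4.1.**

*i) Calls and Puts.* The map $(f,g)\mapsto(f,f-g)$ identifies the space of pairs with $\mathcal H^s[0,1]\times\mathbb R^2$, for all $s$ at once. The interpolation identity, the order of the eigenvalues and (12) are therefore preserved. So Lemma 1.1 holds with $N(k)=k$, for an orthonormal basis of $\mathcal H^0\subset L_2(\mu)$.

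The reproducing kernel space of $R$ is the image of $L_2[-1,2]$ under the map (1). The restriction of $p$ to $[0,1]$ prescribes $f''=g''$. Its restriction to $[1,2]$ freely prescribes $f(1)$ and $f'(1)$, and its restriction to $[-1,0]$ freely prescribes $g(0)$ and $g'(0)$. The image is thus all of $\mathcal H^2$, and the norms are equivalent by the open mapping theorem.

The preceding proofs use only Lemma 1.1, this property of $R$, and the fact that constants belong to $\mathcal H^a$. They therefore apply. For $m\ge3$ and large $L$, the pair $f_0=x^2/8-x/2+1$, $g_0=f_0+x$ is an interior point of $\mathscr F$.

The SPD loss is equivalent to the squared $\mathcal H^2$ distance modulo pairs of affine functions, so the upper bound carries over. For the lower bound, integrate $\tilde p$ twice to get an estimator of the pair. Let $\Pi$ project $\mathbb R^{\mathcal I}$ onto the orthogonal complement of the coefficient vectors of affine pairs. The loss is at least $cK^4|\Pi(\tilde\theta-\theta)|^2$, and

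$$\operatorname{tr}\Pi(F+\kappa I)^{-1}\ge(|\mathcal I|-4)^2/\operatorname{tr}(F+\kappa I).$$

We conclude as in (24).

For $u_i=i/n$ and $\tau=0$, condition (S) holds with $M=1$, and $K=\lfloor n^{1/(2m-1)}\rfloor$. This gives the stated rates.

*ii) Poisson times.* Take $K=\lfloor(n/4)^{1/(2m-1)}\rfloor$ and $t=t_K\asymp K^2/n$. The number of times in $[1/n,t]$ is Poisson with mean at least $3K^2$. Hence (8) holds except with probability $e^{-cK^2}$, and (11) holds with probability at least $1-CK^{-2m}$. It remains to prove (23) in expectation. By Jensen's inequality in (5) and (24), that is all the proof of Theorem 3.1 needs.

For trade $l$, define three quantities:

- $\delta_l$ is the smaller of $1/n$ and the time to the nearest other trade.
- $r_l$ is the smaller of $1$ and the distance to the nearest strike among the other trades within time $1/n$.
- $M_l$ is the number of trades within time $2/n$, including trade $l$.

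Fix a smooth function $\varphi$ supported in $(-1,1)$ with $\varphi(0)=1$. Consider the two functions

$$\varphi\Big(\frac{u-u_l}{\delta_l}\Big),\qquad \varphi\{n(u-u_l)\}\,\varphi\Big(\frac{x-x_l}{r_l}\Big),$$

each taken to be the same for Calls and Puts. Each equals one at trade $l$, and vanishes at all other trades and at $u=0$. Their energies $\int\|\partial_uU\|_{(2)}^2\,du$ are at most $C/\delta_l$ and $Cnr_l^{-3}$. Let $\psi_l$ be the one with the smaller energy. That energy is at most $Cn(n\delta_l)^{-3/4}r_l^{-3/4}$.

The function

$$U=\min(u/t,1)\,e_j+\sum_l(1-u_l/t)_+\,e_j(x_l)\,\psi_l$$

interpolates $e_j$ at all trades. Its energy bounds the first sum in (14). Whenever $\psi_l$ is active, at most $M_l$ of the bumps are active. Hence

$$\|e_j\|_\Sigma^2\le C\frac{\omega_j^4}t+Cn\sum_{u_l\le t}M_l\,e_j(x_l)^2(n\delta_l)^{-3/4}r_l^{-3/4}.$$

Given the times and $x_l$, we have $\mathsf Er_l^{-3/4}\le CM_l$, because the strike density is bounded. Also $\mathsf Ee_j(x_l)^2=1$. Given a trade at a fixed time, the other times again form a Poisson process. Thus $M_l-1$ is Poisson with mean at most $4$, and $\mathsf P(n\delta_l<x)\le2x$. Hölder's inequality gives $\mathsf EM_l^2(n\delta_l)^{-3/4}\le C$. Mecke's formula then yields

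$$\mathsf E\|e_j\|_\Sigma^2\le C(\omega_j^4/t+n^2t)\le C(\omega_j^4+K^4)/t .$$

Summing over $\omega_j\le k$ gives (23) in expectation. □
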